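# Slots, Hops and Completion Time in Demand-Oblivious Reconfigurable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round-robin networks connect $n$ nodes through a fixed cycle of $n-1$ matchings. Griner and Avin showed that, when reconfiguration is free, such a network delivers any doubly stochastic demand in time $2-2/n$, and that this is optimal. Their schedulers pass through the cycle at least twice, which is costly when reconfiguration takes time.

We determine how far the number of slots can be reduced. We consider one batch of divisible traffic, matchings and hold times fixed in advance, routing that may depend on the demand, and $n\to\infty$. First, transmission time $2+o(1)$ requires $(2-o(1))n$ slots, whatever the matchings, hold times and number of hops. Second, we find the optimal transmission time with $\lambda n$ slots for every fixed $0<\lambda\le1$. For one cycle it is $e\approx2.718$ with two hops and $3e/(e+1)\approx2.193$ with three or more. A randomly constructed round-robin cycle attains these values. In contrast, for even $n$, the usual cycle of shifts with equal hold times needs at least $4-o(1)$ with two hops.

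## I. Introduction

Optical circuit switches let a datacenter change its topology while traffic is being delivered. The simplest designs, such as RotorNet [2] and Sirius [3], ignore the demand and rotate through a fixed list of matchings. They pay two costs. Relaying through intermediate nodes consumes capacity, which is known as the *bandwidth tax*. Each change of matching pauses transmission, which is known as the *latency tax*.

Griner and Avin [1] measure both costs by the *demand completion time* (DCT), the time needed to deliver a worst-case doubly stochastic demand matrix. They prove that the DCT of the round-robin system is $2-2/n$ when the reconfiguration time is zero. Their scheduler Perm uses one cycle for first hops and another for second hops. A positive reconfiguration time enters their analysis through a fixed duty cycle, so the number of reconfigurations is not optimized. They also ask whether routes of more than two hops can improve throughput.

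The second cycle looks wasteful. One cycle with slots twice as long gives every pair of nodes the same capacity, with half the reconfigurations. The obstacle is the causality requirement of [1]: a relay must receive data before forwarding it. In this paper we compute the price of this requirement.

Let
$$g(\lambda)=1-\frac{1-e^{-\lambda}}{\lambda},$$
an increasing function with $g(1)=1/e$. The table gives the optimal worst-case transmission time, that is, the DCT without the reconfiguration pauses, as $n\to\infty$. The optimum is over all matchings and hold times chosen before the demand is known.

| Number of slots | At most two hops | Hop limit three or more |
|---|---|---|
| $\lambda n$, fixed $0<\lambda\le1$ | $1/g(\lambda)$ | $3/(1+g(\lambda))$ |
| $n$ (one cycle) | $e$ | $3e/(e+1)$ |
| $(2-\varepsilon)n$, fixed $\varepsilon>0$ | bounded away from $2$ | bounded away from $2$ |
| $2n-2$ or more (known) | $2$ | $2$ |

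Our contributions are the following.

**Lower bounds for all oblivious topologies:** The lower bounds allow arbitrary matchings, repeated links and unequal hold times. In particular, no fixed schedule matches the transmission time of Perm while saving a constant fraction of its slots (Theorem 2).

**A matching construction:** For fixed $\lambda\le1$, a prefix of one round-robin cycle with equal hold times attains the bounds for all demands simultaneously (Theorem 1).

**The value of extra hops:** Within one cycle, a third hop shortens the transmission time by a factor of $(e+1)/3\approx1.24$, and further hops give nothing asymptotically. This answers the question of [1] on hops for oblivious topologies in this range of slot budgets.

**Positive reconfiguration time:** For reconfiguration time $c/n$, we obtain the limiting optimal DCT when $c\ge1$ and at least three hops are allowed, and when $c\ge6$ and two hops are allowed (Corollary 9). For $c=1$ and three hops it is about $2.94$, against $4$ for two cycles.

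Section II gives the model and states the theorems. Sections III and IV prove the two halves of Theorem 1, and Section V proves Theorem 2. Section VI contains two applications. We review related work in Section VII and conclude in Section VIII. Two routine proofs appear in the Appendix.

## II. Completion Time with a Slot Budget: Model and Problem Definition

### A. Preliminaries

Let $V$ be a set of $n$ nodes, and let $\mathcal M$ be the set of doubly stochastic $V\times V$ matrices with zero diagonal. A *derangement* is a permutation without fixed points. We use three standard tools.

**Birkhoff and König:** Every $M\in\mathcal M$ is a convex combination of derangements. The arcs of a loopless digraph with all in-degrees and out-degrees equal to $d$ split into $d$ derangements.

**Bounded differences [14]:** Suppose changing one of $N$ independent variables changes a function of them by at most $b$. Then the function deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nb^2))$.

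**Khintchine's inequality:** For independent uniform signs, $\mathbb E\left|\sum_j\pm d_j\right|\ge\frac12\big(\sum_jd_j^2\big)^{1/2}$.

### B. The Topology and the Traffic Schedules

We use the single-switch model of [1] with unit link rate. A *topology schedule* has slots $s=1,\dots,L$. In slot $s$ the switch holds a derangement $C_s$ for time $\alpha_s>0$, and each link $(x,C_s(x))$ can carry $\alpha_s$ units. The *transmission time* is $T=\sum_s\alpha_s$. With reconfiguration time $R$, the schedule finishes at time $T+LR$. A *round-robin cycle* is a list of $n-1$ derangements that contains every pair $(x,y)$ with $x\ne y$ exactly once.

A *route* is a walk whose links are used in strictly increasing slots. Traffic is divisible and may wait at relays. A topology schedule *serves $M$ with $h$ hops* if, for all $i,j$ simultaneously, $M[i,j]$ units can be sent from $i$ to $j$ on routes of at most $h$ links within the capacities. The model of [1] has $h=2$. We allow $2\le h\le\infty$.

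### C. Problem Definition and Main Results

**Definition 1 (Oblivious transmission time and DCT).** $T_h(n,L)$ is the infimum of $T$ over topology schedules with at most $L$ slots that serve every $M\in\mathcal M$ with $h$ hops. The *oblivious DCT* is
$$\Delta_h(n,R)=\inf_L\,\big(T_h(n,L)+LR\big).$$

Thus the matchings and hold times are fixed, and only the routes depend on $M$. The matrices served by a fixed schedule form a convex set, so it suffices to serve all derangements.

The following is essentially known [1], [4], [5].

**Observation 1 (Two cycles).** For $h\ge2$ we have $T_h(n,L)\ge2-2/n$, with equality if $L\ge2n-2$.

*Proof.* For a uniformly random cyclic permutation, the expected traffic delivered in one hop is at most $nT/(n-1)$. All other traffic uses at least two links, and the total capacity is $nT$. Hence $2n\le nT+nT/(n-1)$.

For equality, run two cycles with hold time $1/n$. In the first, each node passes a $1/n$ share of each of its demands to every other node and keeps one share. Each node then holds $1/n$ units for each destination, and delivers them in the second cycle. ∎

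Write $\tau_2(\lambda)=1/g(\lambda)$, and $\tau_h(\lambda)=3/(1+g(\lambda))$ for $3\le h\le\infty$.

**Theorem 1 (Up to one cycle).** For fixed $0<\lambda\le1$ and $2\le h\le\infty$,
$$\lim_{n\to\infty}T_h(n,\lfloor\lambda n\rfloor)=\tau_h(\lambda).$$
The limit is attained by prefixes of round-robin cycles with equal hold times, using at most $\min(h,3)$ hops.

**Theorem 2 (The second cycle is necessary).** For every $0<\varepsilon\le1$ there is $\gamma>0$ such that, for all large $n$,
$$T_\infty\big(n,\lfloor(2-\varepsilon)n\rfloor\big)\ge2+\gamma.$$

## III. The Lower Bound for Demand-Oblivious Systems

**Proof overview:** For a permutation demand, two-hop routes compete for links along chains. For a random permutation, a short piece of a chain looks like a random walk on $V$. We show that the best case is when the links of this walk have independent random times. The chain then breaks into increasing runs, which we can analyze exactly.

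### A. From Permutations to Chains

Fix a topology schedule. For a pair $\ell=(x,y)\in V^2$, let $S(\ell)=\{s:C_s(x)=y\}$, which is empty if $x=y$. Normalize capacities by $w_s=n\alpha_s/T$, and let $w(S)=\sum_{s\in S}w_s$. Each $C_s$ is a permutation, so for fixed $x$ and uniform $y$,
$$\Pr[s\in S(x,y)]=\Pr[s\in S(y,x)]=\tfrac1n,\qquad \mathbb E\,w(S(x,y))=\mathbb E\,w(S(y,x))=1.\tag{1}$$

For a derangement $\pi$, define the bijection $\Phi(i,k)=(k,\pi(i))$ of $V^2$. Every two-hop route for the demand $\pi$ uses some pair $\ell$ and then $\Phi\ell$.

**Definition 2 (Chain value).** The *chain graph* of slot sets $S_1,\dots,S_r$ has a vertex $(m,s)$ of capacity $w_s$ for each $s\in S_m$. These vertices form *layer* $m$. An edge joins $(m,s)$ to $(m+1,s')$ when $s<s'$. Let $F(S_1,\dots,S_r)$ be the largest total nonnegative weight that can be placed on the edges without loading any vertex beyond its capacity. For independent uniform nodes $x_0,\dots,x_r$, put
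$$F_r=\mathbb E\,F\big(S(x_0,x_1),\dots,S(x_{r-1},x_r)\big).$$

Clearly $F\le\sum_mw(S_m)$, so $F_r\le r$.

**Lemma 3 (Reduction to chains).** Let $2\le r\le n^{1/3}$, and suppose the schedule serves every cyclic permutation with $h$ hops. Then, with absolute implied constants,
$$\frac1T\le\frac{F_r}{r-1}+O\!\left(\frac{r^2}n\right)\quad\text{if }h=2,\qquad\qquad \frac3T\le1+\frac{F_r}{r-1}+O\!\left(\frac{r^2}n\right)\quad\text{for any }h.$$

*Proof.* Fix a routing for each cyclic permutation, and choose such a permutation $\pi$ uniformly. Let $Z_1,Z_2,Z_3$ be the amounts sent in one, two, and at least three hops. Then
$$Z_1+Z_2+Z_3=n,\qquad Z_1+2Z_2+3Z_3\le nT,\qquad \mathbb EZ_1\le\frac{nT}{n-1}.$$
Thus $n=Z_1+Z_2$ if $h=2$, and $3n\le nT+2Z_1+Z_2$ always. It suffices to show that $\mathbb EZ_2/(nT)\le F_r/(r-1)+O(r^2/n)$.

Let $f(\ell)$ be $n/T$ times the two-hop traffic that uses $\ell$ and then $\Phi\ell$. Choose $\ell_1\in V^2$ uniformly and independently of $\pi$, and put $\ell_{m+1}=\Phi\ell_m$. Each $\ell_m$ is uniform and independent of $\pi$, so $\mathbb Ef(\ell_m)=\mathbb EZ_2/(nT)$. The routing respects capacities and causality, so
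$$\sum_{m=1}^{r-1}f(\ell_m)\le F\big(S(\ell_1),\dots,S(\ell_r)\big).\tag{2}$$

Write $\ell_m=(y_{m-1},y_m)$, so that $y_{m+2}=\pi(y_m)$. Any given sequence of $r+1$ distinct nodes equals $(y_0,\dots,y_r)$ with probability
$$\frac1{n^2}\cdot\frac{(n-r)!}{(n-1)!}=\big(1+O(r^2/n)\big)\,n^{-(r+1)}.$$
Sequences of distinct nodes therefore contribute at most $F_r+O(r^3/n)$ to the expectation of the right side of (2).

For the other sequences, bound $F$ by $\sum_mw(S(\ell_m))$. Condition on $\ell_m=(x,y)$. We may assume $x\ne y$, since otherwise the $m$th term is zero. A repeated node forces $y=\pi^t(x)$ for some $0<|t|\le r$, which has probability at most $2r/(n-1)$. By (1), these sequences contribute $O(r^2/n)$ in total. Dividing by $r-1$ completes the proof. ∎

### B. Repeating a Link Does Not Help

For the rest of this section let $\lambda=L/n\le1$. Let $\xi_1,\dots,\xi_r$ be independent random sets, each equal to $\{s\}$ with probability $1/n$ for $s=1,\dots,L$, and empty otherwise.

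**Lemma 4 (Independent layers are best).** $F_r\le\mathbb E\,F(\xi_1,\dots,\xi_r)$.

*Proof.* Fix all layers except layer $m$, and write $G(S)$ for the chain value when $S_m=S$. The function $G$ is submodular. This is a form of Shapley's theorem on assignments [13], and we recall the argument.

The chain graph is bipartite, with sides given by the parity of the layer. Let $P$ be the side containing layer $m$, and let $N(X)$ denote the neighborhood of $X$. By max-flow min-cut,
$$F=w(P)-\max_{X\subseteq P}\big(w(X)-w(N(X))\big).$$
The expression being maximized is supermodular in $X$. Taking the union and the intersection of two maximizers shows that the maximum is supermodular in $P$. Hence $G$ is submodular, and
$$G(S)\le G(\emptyset)+\sum_{s\in S}\big(G(\{s\})-G(\emptyset)\big),\tag{3}$$
with equality when $|S|\le1$.

Take the $\xi_m$ independent of the nodes, and replace $S(x_{m-1},x_m)$ by $\xi_m$ in the order $m=r,r-1,\dots,1$. At step $m$, condition on $x_0,\dots,x_{m-1}$ and $\xi_{m+1},\dots,\xi_r$. Only layer $m$ still depends on $x_m$. By (1) it contains each slot with probability $1/n$, as does $\xi_m$. By (3), the replacement does not decrease the expectation. ∎

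### C. A Cover That Charges All Slots Equally

The hold times are arbitrary, so we need a fractional vertex cover with the same expected value in every slot.

**Lemma 5 (Value of independent layers).** For all hold times, $\mathbb E\,F(\xi_1,\dots,\xi_r)\le r\,g(\lambda)$.

*Proof.* Let $U_m$, $m\in\mathbb Z$, be independent and uniform on $(0,1)$. Realize $\xi_m$ as $\{\lceil nU_m\rceil\}$ if $U_m\le\lambda$, and as $\emptyset$ otherwise. A *run* is a maximal interval of indices on which $U_m$ is increasing and at most $\lambda$. Every edge of the chain graph joins consecutive indices of a run.

For an index $m$ in a run, let $a_m$ and $b_m$ count the indices before and after it in that run. Start with
$$z_m=\tfrac12\big(\mathbf 1[a_m\text{ is odd}]+\mathbf 1[b_m\text{ is odd}]\big).$$
Then $z_m+z_{m+1}=1$ for consecutive indices of a run.

Given $U_m=t\le\lambda$, we have $\Pr[a_m\ge k]=t^k/k!$. So $a_m$ is even with probability $\sum_k(-t)^k/k!=e^{-t}$, an identity due to von Neumann [12]. Likewise, $b_m$ is even with probability $e^{t-\lambda}$. Therefore
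$$\mathbb E[z_m\mid U_m=t]=\psi(t):=1-\tfrac12\big(e^{-t}+e^{t-\lambda}\big).$$
The average of $\psi$ on $[0,\lambda]$ is $g(\lambda)$, and $|\psi'|\le(1-e^{-\lambda})/2\le\lambda/2$.

We now flatten $\psi$ using the runs of length exactly two, in which both values of $z$ equal $1/2$. Given consecutive values $t_1<t_2\le\lambda$, they form a whole run with probability
$$\kappa(t_1,t_2)=(1-t_1)(1-\lambda+t_2)\ge(1-t_1)t_2\ge t_2-t_1.$$
In every such run, add
$$\frac{\psi(t_2)-\psi(t_1)}{\lambda\,\kappa(t_1,t_2)}$$
to the first value of $z$ and subtract it from the second. This quantity has absolute value at most $1/2$, so $z$ remains a nonnegative fractional vertex cover. The conditional mean given $U_m=t$ changes by
$$\frac1\lambda\int_t^\lambda\big(\psi(t')-\psi(t)\big)\,dt'-\frac1\lambda\int_0^t\big(\psi(t)-\psi(t')\big)\,dt'=g(\lambda)-\psi(t).$$
It now equals $g(\lambda)$ for every $t\le\lambda$. Weak duality gives $F\le\sum_{m=1}^rz_m\,w(\xi_m)$, and each term has mean $g(\lambda)\sum_sw_s/n=g(\lambda)$. ∎

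Combine Lemmas 3–5 with $r=\lfloor n^{1/3}\rfloor$. Every schedule with $L\le n$ slots that serves all of $\mathcal M$ with $h$ hops satisfies
$$\frac1T\le\frac1{\tau_h(L/n)}+O(n^{-1/3}),\tag{4}$$
uniformly in $L$. Since $\tau_h$ is decreasing, this proves the lower bound in Theorem 1.

## IV. An Optimal Round-Robin System

**Proof overview:** We give every pair a random level, and order the matchings by level. For a given permutation, we pair links greedily along increasing runs and use the remaining capacity for three-hop routes. There are $n^2$ independent levels and only $e^{O(n\log n)}$ permutations, so one choice of levels works for all of them. A few sources may be poorly served, and we reroute them separately.

Fix $\lambda\in(0,1]$ and a large integer $K$. Implied constants in this section may depend on $K$. Put $J=\lfloor\lambda K\rfloor$ and $p_j=(1-1/K)^{j-1}$, and define
$$\nu=\frac1{K^2}\sum_{1\le j<j'\le J}p_j=\frac JK-1+\Big(1-\frac1K\Big)^J,\qquad \beta=\frac13\Big(\frac JK-2\nu\Big)-\frac1K.$$
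As $K\to\infty$,
$$\nu\to\lambda g(\lambda),\qquad \nu+\beta\to\frac{\lambda(1+g(\lambda))}3.\tag{5}$$
Since $g(\lambda)\le1/e<1/2$, we may assume that $\beta>0$ and $J\ge3$.

Give each $\ell\in V^2$, including the loops, an independent uniform *level* $U(\ell)\in\{1,\dots,K\}$.

### A. Dividing the Capacity of a Link

In the next lemma, $A_0(\ell)$ is the flow on the two-hop route that starts with $\ell$. For $q=1,2,3$, the value $A_q(\ell)$ is the capacity of $\ell$ reserved for the $q$th hop of three-hop routes. Put $\bar A_0=\nu$ and $\bar A_1=\bar A_2=\bar A_3=\beta$.

**Lemma 6 (A local rule).** There is a partition of $\{1,\dots,J\}$ into consecutive intervals $I_1,I_2,I_3$ with the following property. For every derangement $\pi$ there are functions $A_0,\dots,A_3:V^2\to[0,1]$, determined by the levels, such that:

1. $A_0(\ell)>0$ only if $U(\ell)<U(\Phi\ell)\le J$, and for $q\ge1$, $A_q(\ell)>0$ only if $U(\ell)\in I_q$.
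2. $A_0(\ell)+A_0(\Phi^{-1}\ell)+A_1(\ell)+A_2(\ell)+A_3(\ell)\le1$.
3. $\mathbb EA_q(\ell)=\bar A_q$ for all $q$ and all but at most $n$ pairs $\ell$.
4. $A_q(\ell)$ depends only on the levels of $\Phi^t\ell$ for $-K\le t\le1$.

*Proof.* Suppose $(i,k)$ lies in a $\Phi$-orbit of odd length $2t+1$. Then $i=\pi^t(k)$ and $k=\pi^{t+1}(i)$, so the length of the cycle of $\pi$ through $i$ divides $2t+1$. This determines $t$ modulo that length, and hence determines $k$. So at most $n$ pairs lie in odd orbits. We set all four functions to zero on them.

Now let $\ell$ lie in an orbit of even length $m$. Let $a(\ell)$ be the largest $a\ge0$ with $U(\Phi^{-a}\ell)<\dots<U(\ell)$, and note that $a(\ell)\le K-1$. Call $\ell$ *selected* if $a(\ell)$ is even and $U(\ell)<U(\Phi\ell)\le J$. In that case $a(\Phi\ell)$ is odd, so $\Phi\ell$ is not selected.

Condition on $U(\ell)=j$ and $U(\Phi\ell)=j'$, where $j<j'\le J$. Since $\Phi^{-(m-1)}\ell=\Phi\ell$, we have $a(\ell)\le m-2$. For $t\le m-2$, we have $\Pr[a(\ell)\ge t]=\binom{j-1}tK^{-t}$. So $\ell$ is selected with probability
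$$p_{j,m}=\sum_{t=0}^{m-2}(-1)^t\binom{j-1}tK^{-t}\ge p_j.$$
The inequality holds because the full alternating sum is $p_j$, its terms do not increase in absolute value, and $m-2$ is even.

Set $A_0(\ell)=p_j/p_{j,m}$ if $\ell$ is selected and has level $j$, and set $A_0(\ell)=0$ otherwise. Then, regardless of $m$,
$$\mathbb E\big[A_0(\ell)\mid U(\ell)=j,\ U(\Phi\ell)=j'\big]=p_j\,\mathbf 1[j<j'\le J].\tag{6}$$
In particular, $\mathbb EA_0(\ell)=\nu$.

The remaining capacity is $B(\ell)=1-A_0(\ell)-A_0(\Phi^{-1}\ell)\ge0$. By (6), the numbers $\rho_j=\mathbb E\big[B(\ell)\mathbf 1[U(\ell)=j]\big]$, for $j\le J$, depend on neither $\ell$ nor $\pi$. They lie in $[0,1/K]$ and sum to $J/K-2\nu$.

Cut $\{1,\dots,J\}$ where their partial sums first reach one third and two thirds of this total. Each resulting interval $I_q$ has $\rho(I_q):=\sum_{j\in I_q}\rho_j\ge\beta$. Define
$$A_q(\ell)=\frac{\beta}{\rho(I_q)}\,B(\ell)\,\mathbf 1[U(\ell)\in I_q].$$
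All four properties follow from the construction. ∎

### B. The Topology Schedule

The next two lemmas are proved in the Appendix.

**Lemma 7 (One choice of levels for all demands).** With probability tending to one, the following hold.

- **(a)** For every derangement $\pi$, every $q$ and all $X,Y\subseteq V$,
$$\Big|\sum_{\ell\in X\times Y}\big(A_q(\ell)-\bar A_q\big)\Big|\le2n^{5/3}.$$
Also, $X\times Y$ contains $|X||Y|/K\pm n^{5/3}$ pairs of each level.
- **(b)** Every node has $n/K\pm n^{2/3}$ outgoing pairs and $n/K\pm n^{2/3}$ incoming pairs of each level. For all nodes $x,y$ and levels $j,j'$, there are $n/K^2\pm n^{2/3}$ nodes $k$ with $U(x,k)=j$ and $U(k,y)=j'$.

Fix levels with these properties, and let $d=\lfloor n/K-2n^{6/7}\rfloor$.

**Lemma 8 (From levels to matchings).** For large $n$, the pairs of each level contain $d$ disjoint derangements.

List these $Kd$ derangements in order of level. The other non-loop pairs form a regular digraph, so the list extends to a round-robin cycle. Our topology schedule consists of its first $Jd\le\lambda n$ slots, with a common hold time.

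Call a pair *usable* if it lies in one of the $Kd$ derangements. Each node is incident to $O(n^{6/7})$ unusable pairs. A walk of usable pairs whose levels strictly increase and are at most $J$ is a route.

### C. The Traffic Schedule

*Proof of the upper bound in Theorem 1.* Let $\mu=\nu$ if $h=2$, and $\mu=\nu+\beta$ if $h\ge3$. Fix a derangement $\pi$, and for now give each link capacity one. We show that every source can send $\mu n-o(n)$ units to its destination, uniformly in $\pi$.

**Step 1: A tentative flow.** Send $A_0(i,k)$ along $i\to k\to\pi(i)$. If $h\ge3$, also send
$$Q(i,k,k')=\frac{A_1(i,k)\,A_2(k,k')\,A_3(k',\pi(i))}{\beta^2n}$$
along $i\to k\to k'\to\pi(i)$. By Lemma 6(1), levels strictly increase and are at most $J$ on every walk with positive flow.

We claim that
$$\sum_{i,k}\Big|\sum_{k'}A_2(k,k')A_3(k',\pi(i))-\beta^2n\Big|=O(n^{8/3}).\tag{7}$$
For suitable signs $\chi(i,k)$, the left side equals
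$$\sum_{i,k,k'}\chi(i,k)\big(A_2(k,k')-\beta\big)A_3(k',\pi(i))+\beta\sum_{i,k,k'}\chi(i,k)\big(A_3(k',\pi(i))-\beta\big).$$
Fix $i$ in the first sum and $k$ in the second. What remains has the form $\sum_{x,y}u_xv_y(A_q(x,y)-\beta)$ with $|u_x|,|v_y|\le1$. Such a bilinear form is maximized at sign vectors, so it is at most $8n^{5/3}$ by Lemma 7(a). This proves (7).

By (7), the first-hop loads $\sum_{k'}Q(i,k,k')$ differ from $A_1(i,k)$ by $O(n^{5/3})$ in total absolute value. The three factors of $Q$ play cyclically symmetric roles, so the same holds for the second and third hops. By Lemma 6(2), the total load in excess of capacity is $O(n^{5/3})$.

Lemma 7(a) with $Y=V$ also gives $\sum_i\big|\sum_kA_q(i,k)-\bar A_qn\big|=O(n^{5/3})$. Hence the amounts $N_i$ sent by the sources satisfy $\sum_i|N_i-\mu n|=O(n^{5/3})$.

**Step 2: Feasibility.** Delete $O(n^{5/3})$ units of flow so that no pair carries more than one unit. Then delete all flow through unusable pairs, which removes $O(n^{13/7})$ more. The remaining flow is feasible. Let $W$ be the set of sources that now send less than $\mu n-n^{13/14}$. Then $|W|=O(n^{13/14})$.

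**Step 3: Making room for $W$.** Put $W'=W\cup\pi(W)$. Delete the flow of all sources in $W$, and all flow with a relay in $W'$. A source $i\notin W$ loses at most $2|W'|=o(n)$, because each route it loses contains a link $(i,k)$ or $(k,\pi(i))$ with $k\in W'$. All links leaving $W$ or entering $\pi(W)$ are now empty.

**Step 4: Serving $W$.** For each $i\in W$ we use routes whose relays lie outside $W'$. Their first and last links are empty and are not shared with any other source.

If $h=2$, send one unit on every such route $i\to k\to\pi(i)$ with $U(i,k)<U(k,\pi(i))\le J$. By Lemma 7(b), there are at least $\binom J2n/K^2-o(n)\ge\nu n-o(n)$ of them.

If $h\ge3$, let $u=\lfloor(J-1)/2\rfloor$. Use all such three-hop routes whose levels lie, in order, in $[1,u]$, $\{u+1\}$ and $[u+2,2u+1]$. By Lemma 7(b), each first or last link lies on at most $D=u(n/K^2+n^{2/3})$ of them. There are $un/K-o(n)$ eligible first links, and each lies on at least $D-o(n)$ routes.

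Send $1/D$ on each route. Source $i$ then sends $un/K-o(n)$. This is enough, since $\beta>0$ implies $\nu\le J/(2K)$, and so
$$\nu+\beta=\frac{J/K+\nu}3-\frac1K\le\frac J{2K}-\frac1K\le\frac uK.$$
Each middle link receives an extra load of at most $|W|/D=o(1)$. Multiplying all flows by $1-o(1)$ restores feasibility.

**Conclusion.** A common hold time $(1+o(1))/(\mu n)$ serves every derangement, and hence all of $\mathcal M$. The transmission time is at most $\lambda/\mu+o(1)$. Let $n\to\infty$ and then $K\to\infty$, and apply (5). ∎

## V. The Necessity of the Second Cycle

**Proof overview:** A transmission time close to $2$ leaves almost no capacity unused. If the pairs have noticeably different total capacities, the two sides of a chain graph are unbalanced, and capacity is lost. Otherwise, we use the fact that many pairs occur in at most one slot. These pairs cut the chains, and a piece of odd length loses capacity.

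*Proof of Theorem 2.* Consider a schedule with $L\le(2-\varepsilon)n$ slots that serves all of $\mathcal M$. Call a triple $(x,y,z)$ *blocked* if there are no $s\in S(x,y)$ and $s'\in S(y,z)$ with $s<s'$.

**Many triples are blocked.** Call a pair *light* if it occurs in at most one slot. Label it by that slot, or by $0$ if there is none. Each node has at least $n-L/2\ge q:=\varepsilon n/2$ outgoing light pairs. Let $t_x$ be a median label of the light pairs leaving $x$, and let $X$ consist of $\lfloor q/4\rfloor$ nodes with the largest medians.

For $x\in X$, there are at least $q/2-q/4$ nodes $y\notin X$ such that $(x,y)$ is light with label at least $t_x$. For each such $y$, there are at least $q/2$ light pairs $(y,z)$ with label at most $t_y\le t_x$. All these triples are blocked. For large $n$ there are at least $q^3/40$ of them, so a uniform triple is blocked with probability at least $\theta:=\varepsilon^3/320$.

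Let $x_0,x_1,\dots$ be independent uniform nodes, and put
$$Y_m=w(S(x_{m-1},x_m)),\qquad \sigma=\mathbb E|Y_1-1|,\qquad N=\lceil576/\theta^4\rceil.$$
We show that
$$2F_r\le r-2\quad\text{for some }r\in\{5N,6N\}.\tag{8}$$

**First case: $\sigma\ge\theta^2/6$.** Let $r=6N$. The chain value is at most the capacity of either side of the chain graph, so
$$2F\le\sum_{m=1}^rY_m-\Big|\sum_{m=1}^r(-1)^mY_m\Big|.$$
Condition on all nodes except those with index congruent to $2$ modulo $3$. By (1), both $Y_{3j+2}$ and $Y_{3j+3}$ have conditional mean one, and their signs are opposite.

The remaining $2N$ variables $Y_{3j+1}$ are independent and identically distributed, and have alternating signs. Group them into $N$ independent symmetric differences $D_j$. Jensen's inequality gives $\mathbb E|D_j|\ge\sigma$. By the inequalities of Jensen, Khintchine and Cauchy–Schwarz,
$$\mathbb E\Big|\sum_m(-1)^mY_m\Big|\ge\mathbb E\Big|\sum_jD_j\Big|\ge\frac12\,\mathbb E\Big(\sum_jD_j^2\Big)^{1/2}\ge\frac{\sigma\sqrt N}2\ge2.$$
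This gives (8).

**Second case: $\sigma<\theta^2/6$.** Let $r=5N$, and divide the layers into $N$ consecutive groups of five. An optimal edge weighting leaves $\sum_mY_m-2F$ units of vertex capacity unused.

In the first group, the triples $(x_0,x_1,x_2)$ and $(x_3,x_4,x_5)$ are independent, so both are blocked with probability at least $\theta^2$. In that event, layers $2$ and $4$ have neighbors only in layer $3$. Their unused capacity is then at least
$$Y_2+Y_4-Y_3\ge1-\sum_{m=2}^4|Y_m-1|.$$
The expected unused capacity of the group is therefore at least $\theta^2-3\sigma\ge\theta^2/2$. The same holds for every group, and $N\theta^2/2\ge2$. This again gives (8).

The value of $N$ depends only on $\varepsilon$. Lemma 3 and (8) yield
$$\frac3T\le\frac32-\frac1{12N}+o(1),$$
which proves the theorem. ∎

## VI. Two Case Studies

### A. The DCT with Positive Reconfiguration Time

Let $R=c/n$, so that the pauses of one cycle take about $c$ time units. Two cycles finish at time $2+2c-o(1)$. By Theorem 1, one cycle is asymptotically faster when $c>e-2\approx0.718$ with two hops, and when $c>(e-2)/(e+1)\approx0.193$ with three.

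**Corollary 9 (Oblivious DCT).** Let $c>0$ be fixed.

1. If $h\ge3$ and $c\ge1$, or if $h=2$ and $c\ge6$, then
$$\lim_{n\to\infty}\Delta_h(n,c/n)=\inf_{0<\lambda\le1}\big(\tau_h(\lambda)+c\lambda\big).$$
2. For every $h\ge2$, the lower and upper limits of $\Delta_h(n,c/n)$ as $n\to\infty$ are both $2+2c-o(c)$ as $c\to0$.

*Proof.* In part 1, Theorem 1 gives the upper bound. The infimum is at most $2+c$. For $h\ge3$ this follows by letting $\lambda\to0$, and for $h=2$ it follows from $\tau_2(0.6)<4.1$. By Observation 1, schedules with more than $n$ slots finish no earlier than $2+c-o(1)$. For schedules with $L\le n$ and $T\le2+c$, inequality (4) gives $T\ge\tau_h(L/n)-o(1)$ uniformly. This proves the lower bound.

In part 2, two cycles give the upper bound. Fix $\varepsilon$, take $\gamma$ from Theorem 2, and let $c\le\gamma/2$. For large $n$, schedules with at most $(2-\varepsilon)n$ slots need time at least $2+2c$. All others need at least $2+(2-\varepsilon)c-2/n$. ∎

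For $c=1$ and $h\ge3$, the optimum is about $2.94$, attained near $\lambda=0.27$.

### B. The Cycle of Shifts

With two cycles, the choice of matchings is irrelevant. With one cycle it matters, and the most familiar choice is far from optimal.

**Proposition 10 (Shifts in their natural order).** Let $n$ be even, $V=\mathbb Z_n$, and $C_s(x)=x+s$ for $s=1,\dots,n-1$, with a common hold time $\delta$. Serving the derangement $\pi(i)=1-i$ with two hops requires $T\ge4(n-1)/(n+4)$.

*Proof.* There are $n^2/4$ orbits of $\Phi$, each of length four. The pairs in the orbit of $(i,k)$ have differences $a,b,-a,-b$, where $a=k-i$ and $b=1-i-k$. These two residues have different parity, so $a\ne\pm b$.

If $a$ or $b$ is zero, every second pair is a loop, and the orbit carries no two-hop traffic. Otherwise, start the orbit at its earliest slot. Its slots are then $a,b,n-a,n-b$, with $a<b<n-a$ and $a<n-b<n-a$. The only increasing consecutive pairs are $(a,b)$ and $(b,n-a)$, and they share a link.

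So each orbit carries at most $\delta$ units of two-hop traffic. Direct traffic is at most $n\delta$. Hence $n\le\delta(n^2/4+n)$, and $T=(n-1)\delta$ gives the claim. ∎

## VII. Related Work

**Round-robin systems:** Two-phase load balancing is due to Valiant and Brebner [4]. It underlies the load-balanced switch [16], RotorNet [2] and Sirius [3]. Keslassy et al. [5] proved that throughput of about $1/2$ is optimal for a fixed interconnect. The closest work to ours is that of Griner and Avin [1], whose model and metric we use. Their bound of $2-2/n$ counts capacity and does not depend on the order of the slots. Our bounds above $2$ come from that order.

**Oblivious reconfigurable networks:** Amir et al. [6] determined the tradeoff between throughput and latency for oblivious routing, up to constant factors in latency. Wilson et al. [7] use randomized schedules and one extra hop to approach throughput $1/(k+1)$ at latency $\tilde O(kn^{1/k})$ with high probability. They also treat demand-aware routing. Our limit $\tau_3(\lambda)\to3$ as $\lambda\to0$ agrees with their case $k=2$. Baral et al. [8] study universal connection schedules.

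Averaging a dual solution over random permutations, as we do, also appears in [6], [7]. That line of work concerns continuously arriving traffic, where a route can continue into the next period. It does not give exact constants for a batch that must finish within the schedule.

**Batch scheduling and demand-aware topologies:** Indirect routing over a finite sequence of matchings appears in Eclipse [10]. Lindermayr et al. [9] determine the worst-case makespan with indirect routing and unit slots up to constant factors, allowing the matchings to depend on the demand. Our results concern the constants themselves, for fixed topologies with a linear number of slots. Bentert, Avin and Schmid [11] show that demand-aware topologies of degree $2n-1$ asymptotically achieve throughput at least $5/8$, in a model without causality.

**Techniques:** The parity identity for runs comes from von Neumann's method for sampling exponential variables [12]. The submodularity in Lemma 4 is due to Shapley [13]. Estimate (7) is the usual counting argument for the cut norm [15], and Lemma 8 is a standard factor argument, as in [17].

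## VIII. Discussion

For a fixed topology schedule and a single batch, the transmission time of [1] asymptotically needs both of its cycles. With a fixed fraction $\lambda\le1$ of one cycle, a suitable round-robin schedule is asymptotically optimal among all oblivious topologies. In that range, repeated links, unequal hold times and a fourth hop do not improve the limit.

Several questions remain. We have not determined the optimal transmission time between $n$ and $2n$ slots, and for this reason Corollary 9 does not cover all values of $c$. Our construction is randomized, its error terms decay slowly, and its routing uses the whole demand matrix. An explicit cycle with distributed routing would be more useful at practical sizes. Finally, the lower bounds assume that the hold times are fixed together with the matchings. They do not cover systems that adapt either to the demand, such as the composite system of [1].

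## Appendix: Proofs for Section IV

### A. Proof of Lemma 7

Fix $\pi,q,X,Y$. By Lemma 6(4), changing one level changes $\sum_{\ell\in X\times Y}A_q(\ell)$ by at most $K+2$. There are $n^2$ independent levels, so this sum deviates from its mean by more than $n^{5/3}$ with probability at most
$$2\exp\big(-2n^{4/3}/(K+2)^2\big).$$
By Lemma 6(3), the mean is within $n$ of $\bar A_q|X||Y|$. There are at most $4\cdot n!\cdot4^n=e^{O(n\log n)}$ choices of $\pi,q,X,Y$, so a union bound applies. The same argument applies to the indicator of each level. This proves (a).

For the last count in (b), omit $k\in\{x,y\}$. The pairs $(x,k)$ and $(k,y)$ are then all distinct, so the count is a sum of independent indicators, each of mean $1/K^2$. Including the omitted terms, it deviates from $n/K^2$ by more than $n^{2/3}$ with probability $e^{-\Omega(n^{1/3})}$. The degree counts satisfy the same bound around $n/K$. There are only $O(n^2)$ counts, which proves (b). ∎

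### B. Proof of Lemma 8

Fix a level, and let $E(X,Y)$ count its non-loop pairs in $X\times Y$. Form the bipartite flow network with capacity one on each such pair and capacity $d$ at each tail and each head. By integral max-flow min-cut, a spanning subdigraph with all in-degrees and out-degrees equal to $d$ exists if
$$E(X,Y)\ge d\,(|X|+|Y|-n)\qquad\text{for all }X,Y\subseteq V.$$

We may assume that $|X|+|Y|>n$. If $n-|Y|\le n^{6/7}$, then Lemma 7(b) gives every node of $X$ at least $d$ non-loop pairs into $Y$. So $E(X,Y)\ge d|X|$, which suffices. The case $n-|X|\le n^{6/7}$ is symmetric.

In the remaining case,
$$|X||Y|=n(|X|+|Y|-n)+(n-|X|)(n-|Y|)\ge n(|X|+|Y|-n)+n^{12/7}.$$
Lemma 7(a) gives $E(X,Y)\ge|X||Y|/K-n^{5/3}-n$. Since $12/7>5/3$ and $d\le n/K$, the condition holds for large $n$. König's theorem splits the resulting regular digraph into $d$ derangements. ∎
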